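\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{Tr}\,}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{A Sharp $d^{1/6}$ Price for Adapting to Unknown\\ Intrinsic Dimension in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion samplers adapt to low-dimensional data. Li and Yan proved that, given scores with
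$\ell_2$ error $\eps$, the DDPM sampler reaches total variation error $\widetilde O(k/T+\eps)$
in $T$ steps, without being told the intrinsic dimension $k$ and regardless of the ambient
dimension $d$. We show that this adaptivity fails for every sampler once $\ell_2$ is weakened to
$\ell_q$ with $1\le q<2$, and we determine the loss up to logarithmic factors. Under $\ell_1$
error $\eps$, a sampler that is told $k$ can keep the effect of the score error at $\sqrt k\,\eps$.
For a sampler that is not told $k$, the optimal rate is $(\sqrt k+d^{1/6})\,\eps$. For general $q$,
the price of adaptation is the additive term $d^{(2-q)/(8-2q)}\eps^{(2+q)/(4-q)}$. The lower bound
applies to every sampler that is accurate under exact scores, allows unlimited queries, and holds
already when the target is a single point. The matching upper bound is information-theoretic.
It follows from a stability inequality in which the effect of the score error depends on only
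the smaller of two intrinsic dimensions.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model corrupts data with Gaussian noise along a forward process
$X_0\to X_1\to\cdots\to X_T$, and generates new data by running this process backwards
\citep{ho2020,song2021}. The backward steps use estimates of the score functions
$\nabla\log p_{X_t}$. Convergence theory treats these estimates as a black box and bounds the
sampling error in terms of their accuracy \citep{chen2023,benton2024}.

One of the most attractive conclusions of this theory is that low-dimensional structure comes for
free. \citet{liyan} proved that the denoising diffusion probabilistic model (DDPM), with suitable
coefficients, has total variation (TV) error of order at most
\begin{equation}\label{eq:LY}
\frac{k\log^3T}{T}+\eps\sqrt{\log T},
\end{equation}
where $k$ is the intrinsic dimension of the target and $\eps$ is the $\ell_2$ score error. The
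sampler does not know $k$, and the ambient dimension $d$ does not appear. The only requirements
are a first moment and $\ell_2$-accurate scores, which they call minimal assumptions.

The choice of $\ell_2$ deserves scrutiny. A mean squared error can be dominated by rare, large
mistakes, and learning a score in $\ell_2$ can take far more data than learning it well enough to
sample \citep{gupta2024}. It is therefore natural to ask what remains of \eqref{eq:LY} under a
weaker norm such as $\ell_1$.

\paragraph*{Prior guarantees and lower bounds.}
Three lines of work are closest to this question.
\begin{itemize}
\item \textit{Low-dimensional adaptation.} Bounds governed by $k$ appear in
\citet{liyan-adapt,huang2024,potaptchik2024}. They have been extended to other coefficients
\citep{cai2026} and to rate-distortion measures of complexity \citep{aghapour2026}.
\citet{chen2026} reduce the number of queries to $\widetilde O(\sqrt k)$ with a sampler that takes
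$k$ as input. Score errors in this line of work are measured in $\ell_2$.
\item \textit{Query lower bounds.} \citet{xun2026} used random codebooks to show that
$\widetilde\Omega(\sqrt d)$ score queries are necessary. \citet{wang2026} and \citet{chen2026} found
the optimal trade-off between the number of queries and the $\ell_2$ error.
\item \textit{Limits with unlimited queries.} \citet{giapitzakis2026} and \citet{chen2026} showed
that $\ell_2$ errors must be amplified by a logarithmic factor, even with unlimited access to the
estimates.
\end{itemize}
To our knowledge, none of these results separates the accuracy of samplers that know $k$ from that
of samplers that do not. This leaves the following question.
\begin{itemize}
\item[] \emph{Can a sampler adapt to unknown intrinsic dimension under a score assumption weaker
than $\ell_2$? If not, how much of the ambient dimension must return?}
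\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Score error & Is $k$ known? & Effect on TV error\\
\hline
\citet{liyan} & $\ell_2$ & no & $\eps$\\
\hline
Benchmark (Proposition~\ref{prop:known}) & $\ell_q$ & yes & $k^{1/q-1/2}\eps$\\
\hline
\textbf{Theorems~\ref{thm:lower} and~\ref{thm:upper}} & $\ell_1$ & no & $(\sqrt k+d^{1/6})\,\eps$\\
\hline
\textbf{Theorems~\ref{thm:lower} and~\ref{thm:upper}} & $\ell_q$ & no &
$k^{1/q-1/2}\eps+d^{\frac{2-q}{8-2q}}\eps^{\frac{2+q}{4-q}}$\\
\hline
\end{tabular}
\caption{Effect of a score error $\eps$, for $1\le q\le2$, without logarithmic factors and the
discretization term. The last three rows are matching upper and lower bounds.}
\label{table}
\end{table}

\paragraph*{Our contributions.}
We answer the question for all $1\le q\le 2$; see Table~\ref{table}.
\begin{itemize}
\item \textit{Adaptation is not free below $\ell_2$.} Any sampler that is accurate under exact
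scores can be made to incur error $\widetilde\Omega(\min\{1,d^{1/6}\eps\})$ on a point mass by a
score error of $\ell_1$ size $\eps$. A power of $d$ appears for every $q<2$. If $k$ is known, no
power of $d$ is needed.
\item \textit{The exact price.} A single sampler, which knows neither $k$ nor $\eps$, matches the
lower bound. In particular, the exponent $1/6$ cannot be raised to the exponent $1/2$ that governs
full-dimensional targets. This sampler solves a minimum-distance problem, and we do not claim that
it is computationally efficient.
\end{itemize}
Thus $\ell_2$ is the weakest norm in this scale under which an adaptive guarantee of the form
\eqref{eq:LY} is possible.

\section{Problem set-up}

\paragraph{Forward process.}
Let $X_0\sim\mu$ and $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,W_t$ for $1\le t\le T$, with
independent $W_t\sim\mathcal N(0,I_d)$. Put $\overline\alpha_t=\prod_{i\le t}\alpha_i$ and
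$\lambda_t=\overline\alpha_t/(1-\overline\alpha_t)$. We write $p_t^\mu$ for the density of $X_t$ and
$s_t^\mu=\nabla\log p^\mu_t$ for its score. The upper bounds use the geometric schedule
\begin{equation}\label{eq:schedule}
\lambda_t=T^{c_0}e^{-(t-1)\gamma},\qquad \gamma=\frac{(c_0+c_1)\log T}{T-1},\qquad
n=\lfloor1/\gamma\rfloor .
\end{equation}
Here $c_0\ge1$, $c_M\ge1$ and $c_1\ge 2c_M+2$ are constants, and $T$ is large enough that
$\gamma\le1/2$ and $3n\le T$. The goal is to sample from $p_n^\mu$. \citet{liyan} aim at $p_1^\mu$;
the two noise variances differ by a factor of at most $e$. The lower bounds hold for
\emph{every} schedule and every index $n$ with $\lambda_n\ge1$.

\paragraph{Score estimates and samplers.}
For measurable estimates $s=(s_1,\ldots,s_T)$ and $1\le q\le2$, define
\[
\eps_q(s;\mu)\coloneqq\Big(\frac1T\sum_{t=1}^T\E_{X_t\sim p_t^\mu}
\big[\|s_t(X_t)-s_t^\mu(X_t)\|^q\big]\Big)^{1/q}.
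\]
For $q=2$ this is the error in \eqref{eq:LY}. A \emph{sampler} is any map $\mathcal A$ from $s$ to a
distribution on $\R^d$. It may depend on $q$, $d$ and the schedule, and it may inspect $s$ everywhere.

\paragraph{Targets.}
Let $\mathcal P$ be the set of distributions on $\R^d$ with $\E\|X_0\|\le T^{c_M}$. We use the
metric-entropy dimension of \citet{liyan}, truncated to $[1,d]$.

\begin{definition}[Intrinsic dimension]
Let $N(\mu)$ be the smallest number of closed balls of radius $T^{-c_0/2}$ that cover the support
of $\mu$. Set $k(\mu)\coloneqq\min\{d,\max\{1,\log N(\mu)/\log T\}\}$.
\end{definition}

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\delta_x$ for a point mass, and
$\rho[f]=\int f\,\dd\rho$. The symbol $\lesssim$ hides constants that depend only on $c_0,c_1,c_M$;
in the lower bounds they are universal. Tildes hide powers of $\log(dT/\eps)$. The squared Hellinger
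distance $\Hel^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$ satisfies
\begin{equation}\label{eq:hellinger}
\Hel^2\le\mathsf{KL},\qquad \Hel^2\le2\TV,\qquad Q(B)\le2P(B)+2\Hel^2(P,Q)\ \text{ for every event }B.
\end{equation}

\section{Main results}

The results are expressed through two rates:
\[
\phi(k,\eps)\coloneqq k^{1/q-1/2}\,\eps,\qquad
\psi(\eps)\coloneqq d^{\frac{2-q}{8-2q}}\,\eps^{\frac{2+q}{4-q}}.
\]
For $q=1$ they are $\sqrt k\,\eps$ and $d^{1/6}\eps$. For $q=2$ they are $\eps$ and $\eps^2$. The first
is the optimal rate when $k$ is known. We record this fact only as a benchmark, and prove it in
Appendix~\ref{app:known}.

\begin{prop}[Known dimension]\label{prop:known}
(a) Given $k$, a clipped DDPM sampler $\mathcal A_k$ with at most $T$ score evaluations satisfies, for
all $s$ and all $\mu\in\mathcal P$ with $k(\mu)\le k$,
\[
\TV(\mathcal A_k(s),p_n^\mu)\lesssim\frac{k\log^3T}{T}+\phi\big(k,\eps_q(s;\mu)\big)(\log T)^{2/q-1/2}.
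\]
(b) For every integer $32\le k\le d$ and every $\eps>0$, there are distributions $\mu,\mu'$ on
$\{\pm1\}^k\times\{0\}^{d-k}$ with $\eps_q(s^{\mu'};\mu)\le\eps$ and
$\TV(p_n^\mu,p_n^{\mu'})\gtrsim\min\{1,\phi(k,\eps)/\log k\}$.
\end{prop}

\subsection{Lower bound: the ambient dimension returns}

\begin{theorem}\label{thm:lower}
Let $1\le q\le 2$, $d\ge8$ and $0<\eps\le1$, and suppose that $\psi(\eps)\ge\eps$. There is a
distribution $\mu'$ with at most $2^{\sqrt d+1}$ atoms, all of norm at most $3d^{1/4}$, such that
\[
\eps_q(s^{\mu'};\delta_0)\le\eps\qquad\text{and}\qquad
\TV(p_n^{\delta_0},p_n^{\mu'})\ge c\min\Big\{1,\frac{\psi(\eps)}{\log^3(d/\eps)}\Big\},
\]
where $c>0$ is a universal constant.
\end{theorem}

A sampler that receives $s^{\mu'}$ cannot tell whether it holds the exact scores of $\mu'$ or
slightly inaccurate scores of a point mass. This gives the following consequence.

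\begin{corollary}\label{cor:lower}
Let $T\ge d$, and let $\mathcal A$ be any sampler with $\TV(\mathcal A(s^\mu),p_n^\mu)\le\eps_0$ for all
$\mu\in\mathcal P$. For every integer $32\le k\le d$ and every $0<\eps\le1$, there are
$\mu\in\mathcal P$ and $s$ with $k(\mu)\le k$, $\eps_q(s;\mu)\le\eps$ and
\[
\TV(\mathcal A(s),p_n^\mu)\ge c'\min\Big\{1,\frac{\phi(k,\eps)+\psi(\eps)}{\log^3(d/\eps)}\Big\}-\eps_0,
\]
where $c'>0$ is a universal constant.
\end{corollary}
\begin{proof}
If $\psi(\eps)\ge\phi(k,\eps)$, take $\mu=\delta_0$ and $\mu'$ from Theorem~\ref{thm:lower}. Otherwise
take the pair from Proposition~\ref{prop:known}(b). Both pairs lie in $\mathcal P$ because $T\ge d$.
Put $s=s^{\mu'}$ and apply the triangle inequality.
\end{proof}

We add three comments.
\begin{itemize}
\item \textit{Scope.} Any sampler with a discretization guarantee like \eqref{eq:LY} has
$\eps_0=\widetilde O(d/T)$. More steps, other coefficients, clipping and higher-order solvers
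therefore cannot remove $\psi$.
\item \textit{Other targets.} The point mass is not special. Let $\mu_0$ be any distribution on
$\R^j$ with $j\le d/2$, and apply the theorem in $\R^{d-j}$. The products $\mu_0\otimes\delta_0$ and
$\mu_0\otimes\mu'$ have the same score error and the same TV distance as $\delta_0$ and $\mu'$.
\item \textit{Where $1/6$ comes from.} Informally, we hide mass $\theta$ on about $2^J$ random points
at distance of order $\sqrt J$ from the origin. This perturbs the score in two ways. Individual points
create rare spikes, whose $\ell_1$ size is about $\theta/\sqrt J$. Together, the points also add
$\theta J$ to the posterior variance, which tilts the score everywhere by about $\theta J/\sqrt d$.
The two errors balance at $J=d^{1/3}$, where both equal $\theta d^{-1/6}$.
\end{itemize}

\subsection{Upper bound: the price is exactly \texorpdfstring{$\psi$}{psi}}

The next theorem shows that no other construction does better.

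\begin{theorem}\label{thm:upper}
Let $1\le q\le2$ and use the schedule \eqref{eq:schedule}.

(a) Let $\mu,\mu'\in\mathcal P$ have intrinsic dimensions $k\le k'$. For any $s$, put
$\eps=\eps_q(s;\mu)+\eps_q(s;\mu')$. Then
\[
\TV(p_n^\mu,p_n^{\mu'})\lesssim\frac{k'\log^3T}{T}+\big(\phi(k,\eps)+\psi(\eps)\big)\log^2T .
\]

(b) There is a single sampler $\mathcal A$ such that, for all $\mu\in\mathcal P$ and all $s$, with
$k=k(\mu)$ and $\eps=\eps_q(s;\mu)$,
\begin{equation}\label{eq:adaptive}
\TV(\mathcal A(s),p_n^\mu)\lesssim\frac{k\log^3T}{T}+\big(\phi(k,\eps)+\psi(\eps)\big)\log^2T .
\end{equation}
\end{theorem}

\begin{itemize}
\item \textit{Sharpness.} Once $T$ is large enough for the discretization terms to be negligible,
\eqref{eq:adaptive} matches Corollary~\ref{cor:lower} in $k$, $d$ and $\eps$, up to logarithmic factors.
\item \textit{Effective dimension.} A sampler that knows $k$ achieves a small constant TV error up to
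$\eps\approx k^{1/2-1/q}$. For an adaptive sampler the threshold is
$\eps\approx(k+d^{q/(q+2)})^{1/2-1/q}$. Under $\ell_1$ error, adaptation is free, up to logarithmic
factors, exactly when $k\gtrsim d^{1/3}$.
\item \textit{Self-consistent estimates.} Suppose that $s$ is the exact score of some
$\mu'\in\mathcal P$, as it is in Theorem~\ref{thm:lower}. Then unclipped DDPM samples $p_n^{\mu'}$ with
error $\widetilde O(d/T)$ (Lemma~\ref{lem:ddpm} with no perturbation). By part (a), it attains the
optimal adaptive rate $\phi+\psi$ on such inputs.
\end{itemize}

Two-point arguments for a price of adaptation go back to \citet{lepski1990} and \citet{brown1996}.
The codebook with layers of doubling sizes, and the splitting of its words by likelihood, come from
\citet{wang2026} and \citet{chen2026}, who build on \citet{xun2026}. Our lower bound shrinks such a
codebook to $J\ll d$ layers around a point mass. Our upper bound uses two ideas that
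\citet{giapitzakis2026} apply to $\ell_2$ errors: a first-order comparison of two diffusions, and
projection onto exact scores. Its new ingredient is the variance comparison of
Section~\ref{sec:variance}, which shows that the tilt of size $\theta J/\sqrt d$ is unavoidable.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Preliminaries}

Let $U(\lambda)=\lambda X_0+B(\lambda)$, where $B$ is an independent standard Brownian motion. Then $X_t$
has the law of $(1-\overline\alpha_t)U(\lambda_t)/\sqrt{\overline\alpha_t}$, so we may work with $U$. The
density of $U(\lambda)$ relative to $\mathcal N(0,\lambda I_d)$ is
\[
N_\lambda(y)=\int\exp\big(\langle x,y\rangle-\lambda\|x\|^2/2\big)\,\mu(\dd x).
\]
The mean and covariance of $X_0$ given $U(\lambda)=y$ are $m(\lambda,y)=\nabla\log N_\lambda(y)$ and
$\Sigma(\lambda,y)=\nabla^2\log N_\lambda(y)$. By Tweedie's formula, an estimate $s_t$ is equivalent to the
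estimate $\widehat m_t=(x+(1-\overline\alpha_t)s_t(x))/\sqrt{\overline\alpha_t}$ of the mean. At
corresponding points,
\begin{equation}\label{eq:tweedie}
\|s_t-s_t^\mu\|=\sqrt{\lambda_t(1+\lambda_t)}\;\|\widehat m_t-m(\lambda_t,\cdot)\| .
\end{equation}

Given a finitely supported distribution $\rho$ and an integer $J\ge2$, draw independent words
$x_{r,i}\sim\rho$ and form the \emph{layered codebook}
\begin{equation}\label{eq:codebook}
\nu=\frac1J\sum_{r=1}^J2^{-r}\sum_{i=1}^{2^r}\delta_{x_{r,i}} .
\end{equation}
It has fewer than $2^{J+1}$ words. By Cauchy--Schwarz, the square roots of their weights sum to at
most $2^{(J+1)/2}$.

\begin{lemma}\label{lem:codebook}
Fix $\theta\in(0,1]$, a positive function $\ell$ and a vector-valued function $\xi$. Put
\[
Z=\nu[\ell],\qquad S=\nu[\ell\xi],\qquad M=\rho[\ell\,g(\ell)\,\xi],\qquad
g(\ell)=\min\{1,(1-J^{-1}\log_2\ell)_+\}.
\]
Then $\|S\|/(1+\theta Z)\le\|M\|+V$ for a random variable $V\ge0$ with
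\[
\E V\le\frac{\log_2(J/\theta)+4}{J}\,\rho\big[\ell\|\xi\|\big]+\frac{\sqrt2}{J}\,\rho\big[\ell\|\xi\|^2\big]^{1/2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:codebook}.\end{proof}

Both theorems use the scale $J_\star=(\sqrt d\,\eps^{1-q})^{2/(4-q)}$, which satisfies
\begin{equation}\label{eq:balance}
\psi(\eps)=\frac{\sqrt d\,\eps}{J_\star}=J_\star^{1-q/2}\eps^q .
\end{equation}

\subsection{Step 1: constructing the alternative}

The hypotheses give $2\le d^{1/3}\le J_\star\le\sqrt d$. Let $J=\lfloor J_\star\rfloor$ and
$\kappa^2=8J/d$. Let $\rho$ be uniform on $\{\pm\kappa\}^d$, so that every word has squared norm $8J$. With
$\nu$ as in \eqref{eq:codebook} and a small constant $c_2\le1/4$, set
\[
\mu'=(1-\theta)\delta_0+\theta\nu,\qquad
\theta=c_2\min\Big\{1,\frac{\psi(\eps)}{\log^3(d/\eps)}\Big\}.
\]
The claims about the number and the norms of the atoms hold by construction.

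Fix $\lambda>0$ and let $y\sim\mathcal N(0,\lambda I_d)$, which is the law of $U(\lambda)$ under $\delta_0$. We
apply Lemma~\ref{lem:codebook} for each $y$, with
\[
\ell(x)=\exp(\langle x,y\rangle-4\lambda J),\qquad \xi(x)=x .
\]
Then $Z$ is the likelihood ratio of $U(\lambda)$ under $\nu$ against $\delta_0$. Every word has
$\E_y\ell=1$ and $\E_y\sqrt\ell=e^{-\lambda J}$. Hence, for every codebook,
\begin{equation}\label{eq:overlap}
\E_y\min\{1,Z\}\le\E_y\sqrt Z\le2^{(J+1)/2}e^{-\lambda J}.
\end{equation}
The right side is below $1/2$ when $\lambda\ge1$ and $J\ge2$. Taking $\lambda=\lambda_n$ gives
\begin{equation}\label{eq:separation}
\TV(p_n^{\delta_0},p_n^{\mu'})=\theta\,\big(1-\E_y\min\{1,Z\}\big)\ge\theta/2 .
\end{equation}

The posterior mean is $0$ under $\delta_0$, and it is $m'=\theta S/(1-\theta+\theta Z)$ under $\mu'$. We have
both $\|m'\|\le\sqrt{8J}$ and $\|m'\|\le2\theta(\|M\|+V)$. Therefore
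\[
\|m'\|^q\lesssim\min\big\{\theta^q\|M\|^q,\ \theta J^{(q-1)/2}\|M\|\big\}+\theta J^{(q-1)/2}V .
\]
For the rest of this section, $\E$ averages over both $y$ and the codebook. Lemma~\ref{lem:codebook}
and Jensen's inequality give $\E V\lesssim J^{-1/2}\log(J/\theta)$, so
\begin{equation}\label{eq:two-errors}
\E\|m'\|^q\lesssim\min\big\{\theta^q\,\E\|M\|^q,\ \theta J^{(q-1)/2}\,\E\|M\|\big\}
+\theta J^{q/2-1}\log(J/\theta).
\end{equation}

\subsection{Step 2: controlling the error at high noise}

Let $\lambda\le1$. The tilted distribution $\ell\rho/\rho[\ell]$ is a product measure with coordinate means
$\kappa\tanh(\kappa y_i)$ and covariance at most $\kappa^2I_d$. Split $x$ into its mean and its fluctuation
under this measure. Since $0\le g\le1$, Cauchy--Schwarz in each direction gives
\[
\|M\|\le\rho[\ell]\,(\kappa^2\|y\|+\kappa).
\]
For independent $x^1,\ldots,x^4\sim\rho$,
\[
\E\,\rho[\ell]^4=\E\exp\Big(\lambda\sum_{a<b}\langle x^a,x^b\rangle\Big)\le\exp(18\lambda^2\kappa^4d)\lesssim1 .
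\]
The first inequality is Hoeffding's lemma, because each coordinate contributes an independent
centered term of absolute value at most $6\lambda\kappa^2$. The second uses $\kappa^4d=64J^2/d\le64$. By
Cauchy--Schwarz, $\E\|M\|^2\lesssim\kappa^4d+\kappa^2\lesssim J^2/d$. Thus \eqref{eq:two-errors} yields
\begin{equation}\label{eq:high}
\E\|m'\|^q\lesssim\big(\theta J/\sqrt d\big)^q+\theta J^{q/2-1}\log(J/\theta)\qquad(\lambda\le1).
\end{equation}

\subsection{Step 3: controlling the error at low noise}

Let $\lambda\ge1$. Since $g(\ell)=0$ for $\ell\ge2^J$, we have $\ell g(\ell)\le2^{J/2}\sqrt\ell$. Hence
$\E\|M\|\le\sqrt{8J}\,2^{J/2}e^{-J}\lesssim J^{-1/2}$. For $1\le\lambda\le2+\log(1/\theta)$, the bound
\eqref{eq:two-errors} then gives
\begin{equation}\label{eq:low}
(1+\lambda)^q\,\E\|m'\|^q\lesssim\theta J^{q/2-1}\log^3(J/\theta).
\end{equation}
For larger $\lambda$ we use $\|m'\|\le\sqrt{8J}\min\{1,Z\}$ and \eqref{eq:overlap}. Since $J\ge2$,
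\[
(1+\lambda)^q\,\E\|m'\|^q\le8J\,2^{(J+1)/2}e^{-2J}\,(1+\lambda)^2e^{-2(\lambda-2)}\lesssim\theta J^{-1/2}.
\]
So \eqref{eq:low} holds for all $\lambda\ge1$.

Now combine \eqref{eq:tweedie}, \eqref{eq:high} and \eqref{eq:low}, and average over $t$:
\[
\E\big[\eps_q(s^{\mu'};\delta_0)^q\big]\lesssim\big(\theta J/\sqrt d\big)^q+\theta J^{q/2-1}\log^3(J/\theta)
\lesssim c_2\log^3(1/c_2)\,\eps^q .
\]
The last step uses \eqref{eq:balance} and $J_\star/2\le J\le J_\star$. It also uses
$\log(J/\theta)\le4\log(d/\eps)+\log(1/c_2)$, which follows from $\theta\ge c_2\eps/\log^3(d/\eps)$. For
small enough $c_2$, the expectation is at most $\eps^q$. Some codebook therefore has
$\eps_q(s^{\mu'};\delta_0)\le\eps$, and it also satisfies \eqref{eq:separation}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Preliminaries}

Fix $\mu\in\mathcal P$ and $k\ge k(\mu)$. Abbreviate $m(\lambda)=m(\lambda,U(\lambda))$ and
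$\Sigma(\lambda)=\Sigma(\lambda,U(\lambda))$, and write $U_t,m_t,\Sigma_t$ for the values at $\lambda=\lambda_t$. For a
large constant $C_0$, put
\[
K=C_0\sqrt{k\log T},\qquad \Gamma_k=\frac{k\log^3T}{T}.
\]
We assume $K^2\le T$, since otherwise $\Gamma_k\gtrsim1$ and the upper bounds are trivial.

\begin{lemma}\label{lem:radius}
Let $0<\lambda\le\lambda'\le\lambda_1$, and let $V$ be either $(\lambda\Tr\Sigma(\lambda))^{1/2}$ or
$\sqrt\lambda\,\|m(\lambda')-m(\lambda)\|$. For $0\le j\le4$,
\[
\E V^j\le K^j\qquad\text{and}\qquad\E\big[V^j\ind\{V>K\}\big]\le K^jT^{-20}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:radius}.\end{proof}

The score error is controlled only on average over $t$, so we average over a shift
$F\in\{1,\ldots,n\}$. Call $t\in\{1,\ldots,T\}$ an \emph{anchor} if $t\equiv F\pmod n$, and let $t_0$ be
the largest anchor. There are $O(\log T)$ anchors. Each index is an anchor for exactly one $F$.
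From one anchor to the next smaller one, $\lambda_t$ grows by a factor in $[\sqrt e,e]$.

Let $P$ be the law of $(U_{t_0},\ldots,U_F)$. Given measurable functions $e_t$ of
$(U_{t_0},\ldots,U_t)$, let $Q$ be the law of the chain
\begin{equation}\label{eq:chain}
U_{t_0}\sim\mathcal N(0,\lambda_{t_0}I_d),\qquad
U_{t-1}=U_t+h_t\Big(m_t+\frac{e_t}{\sqrt{\lambda_t}}\Big)+\sqrt{h_t}\,G_t\qquad(F<t\le t_0).
\end{equation}
Here $h_t=\lambda_{t-1}-\lambda_t\le2\gamma\lambda_t$, and the $G_t$ are independent standard Gaussians. After
rescaling, this is the DDPM update with the low-dimensional coefficients of \citet{liyan}, perturbed
by $e_t$. Let $P_F,Q_F$ be the laws of $U_F$.

\begin{lemma}\label{lem:ddpm}
Suppose that $\|e_t\|\le R$ and $\E_P\|e_t\|^q\le2b_t^q$, where $b_1,\ldots,b_T\ge0$ do not depend on $F$ and
$T^{-1}\sum_tb_t^q\le\eps^q$. Then
\begin{align*}
\Hel^2(P,Q)&\lesssim\Gamma_k+R^{2-q}\eps^q\log T,\\
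\TV(P_F,Q_F)&\lesssim\Gamma_k+R^{2-q}\eps^q\log T+K^{2/q-1}\eps\,(\log T)^{1/q}+\chi_F,
\end{align*}
where $\chi_F\ge0$ and $n^{-1}\sum_{F=1}^n\chi_F\lesssim\eps\,(\log T)^{1/q}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ddpm}.\end{proof}

The radius $R$ enters only through the term of order $\eps^q$. The term linear in $\eps$ depends only on
the dimension of $\mu$. The ambient dimension enters through the next lemma.

\begin{lemma}\label{lem:stein}
For any two priors and any $h>0$, let $p,p'$ be the densities of $U(h)$. Let $m,m'$ and
$\Sigma,\Sigma'$ be the posterior means and covariances, and put $w=\min\{p,p'\}$. Then
\[
h\,\Big|\int w\,\Tr(\Sigma'-\Sigma)\Big|\lesssim\sqrt{d\log T}\int w\,\sqrt h\,\|m'-m\|+T^{-10}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stein}.\end{proof}

\subsection{Step 1: introducing a switched chain}

We prove part (a) first, marking the quantities of $\mu'$ with primes. We may assume that $\eps$ is
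finite, and by enlarging it slightly, that it is positive. Let $p_t,p'_t$ now denote the densities of
$U_t$, and define
\[
w_t=\min\{p_t,p_t'\},\qquad L_t=\frac{p'_t(U_t)}{p_t(U_t)},\qquad
\eta_t=\sqrt{\lambda_t}\,(m'_t-m_t),\qquad b_t^q=\int w_t\|\eta_t\|^q .
\]
By \eqref{eq:tweedie} and Minkowski's inequality, $T^{-1}\sum_tb_t^q\le\eps^q$. By H\"older's inequality,
$\int w_t\|\eta_t\|\le b_t$. Put $\Delta_F=\TV(p_F,p'_F)$.

Given $U_t$, the path of $U$ on $[0,\lambda_t]$ is a Brownian bridge under either prior. So $L_t$ is the
likelihood ratio of $P'$ to $P$ on $(U_{t_0},\ldots,U_t)$. For the same reason, $\TV(P,P')=\Delta_F$ and
$\TV(p_n,p_n')\le\Delta_F$.

Fix $R\ge12K$. Call $t\in(F,t_0]$ \emph{bad} if $L_t\notin[1/2,2]$ or $\|\eta_t\|>R$. Let $\tau$ be the
largest bad index, which is the first one the chain meets, and let $\tau=F$ if there is none. Let
$B=\{\tau>F\}$, and let $\mathcal G$ be the $\sigma$-field of the path stopped at $\tau$. On $\mathcal G$, the
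likelihood ratio of $P'$ to $P$ is $L_\tau$.

Let $Q$ be the chain \eqref{eq:chain} with $e_t=\eta_t\ind\{t>\tau\}$. It follows the scores of $\mu'$ until
the first bad index, and those of $\mu$ from then on. We have $\|e_t\|\le R$, and
$\E_P\|e_t\|^q\le2b_t^q$ because $p_t\le2w_t$ at indices that are not bad. Let $Q'$ be the unperturbed
chain for $\mu'$. Lemma~\ref{lem:ddpm}, applied to both targets, gives
\[
\Hel^2(P,Q)+\Hel^2(P',Q')+\TV(P'_F,Q'_F)\lesssim\Lambda\coloneqq\Gamma_{k'}+R^{2-q}\eps^q\log T .
\]
The laws $Q$ and $Q'$ agree on $\mathcal G$, so $\TV(Q_F,Q_F')\le Q(B)$. With \eqref{eq:hellinger}, this gives
$\Delta_F\lesssim\TV(P_F,Q_F)+\Lambda+P(B)$. Their agreement on $\mathcal G$ also gives
\[
P(L_\tau\notin[1/2,2])\lesssim\E_P\big(1-\sqrt{L_\tau}\big)^2\le2\Hel^2(P,Q)+2\Hel^2(Q',P')\lesssim\Lambda .
\]
Therefore
\begin{equation}\label{eq:reduction}
\Delta_F\lesssim\TV(P_F,Q_F)+\Lambda+P(B_{\mathsf{jump}}),\qquad
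B_{\mathsf{jump}}=\{\tau>F,\ L_\tau\in[1/2,2]\}.
\end{equation}
On $B_{\mathsf{jump}}$ we have $\|\eta_\tau\|>R$. It remains to show that such large discrepancies are rare.

\subsection{Step 2: controlling the excess variance}\label{sec:variance}

Fix consecutive anchors $i$ and $j=i-n$. For $j\le t\le i$, put
\[
v_t=\sqrt{\lambda_i}\,(m_t-m_i),\qquad v'_t=\sqrt{\lambda_i}\,(m'_t-m'_i).
\]
Let $p(\cdot\,|\,y)$ and $p'(\cdot\,|\,y)$ be the densities of $U_j$ given $U_i=y$. Define three
sub-probability densities for $(U_i,U_j)$:
\[
\Pi(y,z)=w_i(y)\,p(z\,|\,y),\qquad \Pi'(y,z)=w_i(y)\,p'(z\,|\,y),\qquad \omega=\min\{\Pi,\Pi'\}.
\]
We claim that
\begin{equation}\label{eq:excess}
\Pi'\big[(\|v'_j\|^2-K^2)_+\big]\lesssim\mathcal E_i\coloneqq\sqrt{d\log T}\,(b_i+b_j)+K^2\Delta_F+T^{-10}.
\end{equation}
In words, the posterior mean of $\mu'$ can make much larger moves than that of $\mu$ only if the two
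scores differ in $\ell_1$.

We need two facts about $\omega$. First, $\Pi$ and $\Pi'$ are dominated by the laws of $(U_i,U_j)$ under
$P$ and $P'$, respectively. So the marginals of $\omega$ are at most $w_i$ and $w_j$. Second, the mass of
$\Pi-\omega$ is
\begin{equation}\label{eq:mass}
\int w_i(y)\,\TV\big(p(\cdot\,|\,y),p'(\cdot\,|\,y)\big)\,\dd y\le\TV(P,P')+\TV(p_i,p'_i)\le2\Delta_F .
\end{equation}

\paragraph{Comparing full second moments.}
The law of total variance gives $\Pi[\|v_j\|^2]=\lambda_i\int w_i\Tr\Sigma_i-\lambda_i\Pi[\Tr\Sigma_j]$, and likewise
with primes. Since $\Tr\Sigma'_j\ge0$ and $\Pi'\ge\omega$,
\[
\Pi'[\|v'_j\|^2]-\Pi[\|v_j\|^2]\le\lambda_i\int w_i\Tr(\Sigma'_i-\Sigma_i)
+\lambda_i\,\omega[\Tr(\Sigma_j-\Sigma'_j)]+\lambda_i\,(\Pi-\omega)[\Tr\Sigma_j].
\]
We bound the three terms in turn.
\begin{itemize}
\item The first is $\lesssim\sqrt{d\log T}\,b_i+T^{-10}$, by Lemma~\ref{lem:stein} with $h=\lambda_i$.
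\item For the second, condition on $U_i=y$ and take the two posteriors as new priors. Then $U_j-y$ is an
observation with parameter $h=\lambda_j-\lambda_i\in[\lambda_i/2,\lambda_j]$. Apply Lemma~\ref{lem:stein} and
integrate against $w_i(y)$. The second marginal of $\omega$ is at most $w_j$, so the term is
$\lesssim\sqrt{d\log T}\,b_j+T^{-10}$.
\item The third is at most $2K^2\Delta_F+K^2T^{-20}$, by \eqref{eq:mass} and Lemma~\ref{lem:radius}.
\end{itemize}
Hence
\begin{equation}\label{eq:full}
\Pi'[\|v'_j\|^2]\le\Pi[\|v_j\|^2]+O(\mathcal E_i).
\end{equation}

\paragraph{Comparing truncated second moments.}
The map $v\mapsto\min\{\|v\|^2,K^2\}$ is $2K$-Lipschitz, and $\|v'_j-v_j\|\le\|\eta_i\|+\|\eta_j\|$. Therefore
\begin{align}
\Pi'\big[\min\{\|v'_j\|^2,K^2\}\big]
&\overset{\text{(i)}}{\ge}\omega\big[\min\{\|v_j\|^2,K^2\}\big]-2K(b_i+b_j)\nonumber\\
&\overset{\text{(ii)}}{\ge}\Pi[\|v_j\|^2]-K^2T^{-20}-2K^2\Delta_F-2K(b_i+b_j).\label{eq:truncated}
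\end{align}
Step (i) uses $\Pi'\ge\omega$ and the bounds on the marginals of $\omega$. Step (ii) uses \eqref{eq:mass} and
Lemma~\ref{lem:radius}. Since $k\le d$, we have $K\lesssim\sqrt{d\log T}$. Subtracting \eqref{eq:truncated} from
\eqref{eq:full} proves \eqref{eq:excess}.

\subsection{Step 3: controlling large jumps}

Consider the part of $B_{\mathsf{jump}}$ on which $j<\tau\le i$. There $L_i\in[1/2,2]$ and
\[
R<\|\eta_\tau\|\le\sqrt e\,\big(\|\eta_i\|+\|v_\tau\|+\|v'_\tau\|\big),
\]
so one of the three norms exceeds $R/6$.
\begin{itemize}
\item The case $\|\eta_i\|>R/6$ has $P$-probability at most $12b_i/R\le b_i$, by $p_i\le2w_i$ and Markov's
inequality.
\item The case $\|v_\tau\|>R/6$ has $P$-probability at most $nT^{-20}$, by Lemma~\ref{lem:radius}.
\item The case $\|v'_\tau\|>R/6$ is an event in $\mathcal G$ on which $L_\tau\ge1/2$. Its $P$-probability is
therefore at most twice its $P'$-probability. Since $p_i'\le2w_i$ on this event, it is at most
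\[
4\int w_i(y)\,P'\Big(\max_{j\le t\le i}\|v'_t\|>R/6\ \Big|\ U_i=y\Big)\dd y
\le\frac{4\,\Pi'\big[(\|v'_j\|^2-K^2)_+\big]}{R^2/36-K^2}\lesssim\frac{\mathcal E_i}{R^2}.
\]
Here we used Doob's inequality: under $P'$, the process $v'_t$ is a martingale as $t$ decreases, so
$(\|v_t'\|^2-K^2)_+$ is a nonnegative submartingale. The last step is \eqref{eq:excess}.
\end{itemize}
Summing over the $O(\log T)$ anchors gives
\begin{equation}\label{eq:jump}
P(B_{\mathsf{jump}})\lesssim\Big(1+\frac{\sqrt{d\log T}}{R^2}\Big)\sum_{\text{anchors }i}b_i
+\frac{K^2\log T}{R^2}\,\Delta_F+T^{-9}.
\end{equation}

Choose $R^2=C_1\max\{k,J_\star\}\log^2T$ for a large constant $C_1$. Substitute \eqref{eq:jump} into
\eqref{eq:reduction}, and absorb the term in $\Delta_F$ into the left side. Then average over $F$. The sum
over anchors has average $n^{-1}\sum_tb_t\lesssim\eps\log T$, and Lemma~\ref{lem:ddpm} bounds the average of
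$\TV(P_F,Q_F)$. We obtain
\[
\TV(p_n,p'_n)\lesssim\Gamma_{k'}+\phi(k,\eps)\log^{3/2}T+R^{2-q}\eps^q\log T
+\frac{\sqrt d\,\eps\log^{3/2}T}{R^2}.
\]
By \eqref{eq:balance}, the third term is $\lesssim(\phi(k,\eps)^q+\psi(\eps))\log^2T$, and the fourth is
$\lesssim\psi(\eps)$. We may assume $\phi(k,\eps)\le1$, so that $\phi^q\le\phi$. This proves part (a).

\subsection{Step 4: constructing the adaptive sampler}

Given $s$, let $\Psi(\mu)$ be the right side of \eqref{eq:adaptive}. Its infimum over $\mathcal P$ is positive,
since $k(\mu)\ge1$. Choose $\widehat\mu\in\mathcal P$ with $\Psi(\widehat\mu)\le2\inf_{\mathcal P}\Psi$, and set
$\mathcal A(s)=p_n^{\widehat\mu}$. The rate $\phi$ is nondecreasing in $k$ and linear in $\eps$, and
$\psi(\eps+\eps')\le2\psi(\eps)+2\psi(\eps')$. Part (a) therefore gives, for every $\mu\in\mathcal P$,
\[
\TV(p_n^{\widehat\mu},p_n^\mu)\lesssim\Psi(\mu)+\Psi(\widehat\mu)\le3\Psi(\mu).
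\]
This proves part (b). \qed

\section{Discussion}

The guarantee of \citet{liyan} has two features: it is free of the ambient dimension, and it needs no
knowledge of the intrinsic one. Under $\ell_q$ score errors with $q<2$, a sampler can have either
feature but not both. The cost of not knowing $k$ is $\psi(\eps)$ up to logarithmic factors, which is
$d^{1/6}\eps$ for $\ell_1$ errors.

Several questions remain open. Our adaptive sampler searches over all distributions, and we do not
know whether polynomially many queries suffice to attain its rate for arbitrary estimates. Our results
do not cover $q<1$. Finally, we have not optimized the logarithmic factors.

\appendix

\section{Proof of the auxiliary lemma in Section~\ref{sec:lower}}\label{app:codebook}

We prove Lemma~\ref{lem:codebook}. Call the word $x_{r,i}$ \emph{heavy} if $\ell(x_{r,i})>2^r$, and
\emph{light} otherwise.

A word in layer $r$ contributes $z=2^{-r}\ell/J$ to $Z$. It therefore contributes at most
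$\|\xi\|\min\{z,1/\theta\}$ to $\|S\|/(1+\theta Z)$. The expected contribution of all heavy words is at most
\[
\rho\Big[\|\xi\|\sum_{r\ge1:\,2^r<\ell}\min\Big\{\frac\ell J,\frac{2^r}\theta\Big\}\Big]
\le\frac{\log_2(J/\theta)+3}{J}\,\rho\big[\ell\|\xi\|\big].
\]
Indeed, the terms with $2^r\le\theta\ell/J$ sum to at most $2\ell/J$, and there are at most
$\log_2(J/\theta)+1$ other terms.

Let $S_0$ be the contribution of the light words to $S$. By independence,
\[
\E\|S_0-\E S_0\|^2\le\frac1{J^2}\,\rho\Big[\ell^2\|\xi\|^2\sum_{r\ge1:\,2^r\ge\ell}2^{-r}\Big]
\le\frac2{J^2}\,\rho\big[\ell\|\xi\|^2\big].
\]
The fraction of layers $r\in\{1,\ldots,J\}$ with $2^r\ge\ell$ differs from $g(\ell)$ by at most $1/J$. Hence
$\|\E S_0-M\|\le\rho[\ell\|\xi\|]/J$. Take $V$ to be the sum of the heavy contribution,
$\|S_0-\E S_0\|$ and $\|\E S_0-M\|$. \qed

\section{Proof of auxiliary lemmas in Section~\ref{sec:upper}}

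Throughout, $G$ is a standard Gaussian vector. We use $(\E\|G\|^r)^{1/r}\le\sqrt{d+r}$ for integers $r\ge1$.

\subsection{Proof of Lemma~\ref{lem:radius}}\label{app:radius}

This is a moment version of the posterior concentration bound of \citet{liyan-adapt}. Let
$r=\lceil20\log T\rceil$. We show that $\sqrt\lambda\,\|X_0-m(\lambda)\|$ has $L^r$ norm at most $K/e$.
By conditional Jensen, the same bound then holds for both choices of $V$. The lemma follows, since
$\E[V^j\ind\{V>K\}]\le K^{j-r}\E V^r\le K^je^{-r}$.

Suppose first that $k(\mu)=d$. With $G=B(\lambda)/\sqrt\lambda$, we have
$\sqrt\lambda(X_0-m(\lambda))=\E[G\,|\,U(\lambda)]-G$. Its $L^r$ norm is at most $2\sqrt{d+r}\le K/e$.

Otherwise, partition the support into $N\le e^{k\log T}$ cells, where cell $a$ lies within distance
$\lambda^{-1/2}$ of a point $x_a$. Let $\pi_a$ be the mass of cell $a$, and let $f_a$ be the
sub-probability density of $U(\lambda)$ on the event that $X_0$ lies in this cell. Let $\widetilde X$ be a
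conditionally independent copy of $X_0$ given $U(\lambda)$. If $z\ge4$ and
$\sqrt\lambda\|x_a-x_b\|\ge z-2$, the probability that $(X_0,\widetilde X)$ lies in cells $(a,b)$ is
\[
\int\frac{f_af_b}{\sum_cf_c}\le\int\min\{f_a,f_b\}\le(\pi_a+\pi_b)\,e^{-(z-4)^2/8}.
\]
For the last step, split the integral along the hyperplane that bisects $x_a$ and $x_b$. Each cell is at
distance at least $(z-4)/(2\sqrt\lambda)$ from it. Summing over pairs gives
\[
\mathbb P\big(\sqrt\lambda\,\|X_0-\widetilde X\|>z\big)\le2Ne^{-(z-4)^2/8}.
\]
So $\sqrt\lambda\|X_0-\widetilde X\|$ has $L^r$ norm $O(\sqrt{\log N+r})$, which is at most $K/e$ for large
$C_0$. Jensen's inequality over $\widetilde X$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ddpm}}\label{app:ddpm}

The initial laws under $P$ and $Q$ are within TV distance
$\sqrt{\lambda_{t_0}}\,\E\|X_0\|\lesssim1/T$, since $\lambda_{t_0}\le eT^{-c_1}$. We may therefore assume that
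they are equal. Extend $Q$ to continuous paths on $[\lambda_{t_0},\lambda_F]$ by keeping the drift constant
during each step. All expectations below are under $P$.

We use the standard identities of stochastic localization \citep{elalaoui2022,benton2024}. Under $P$,
there is a Brownian motion $W$ in the filtration of $U$ such that, for $\lambda>0$,
\[
\dd U=m(\lambda)\,\dd\lambda+\dd W,\qquad \dd m=\Sigma(\lambda)\,\dd W,\qquad
\frac{\dd}{\dd\lambda}\E\Tr\Sigma(\lambda)=-\E\|\Sigma(\lambda)\|_{\mathrm F}^2 .
\]
For $\lambda\in[\lambda_t,\lambda_{t-1})$, put $D(\lambda)=m(\lambda)-m_t$ and
$f(\lambda)=e_t/\sqrt{\lambda_t}-D(\lambda)$. Given the initial point, both laws are equivalent to Wiener
measure, and
\[
\log\frac{\dd Q}{\dd P}=\int\langle f,\dd W\rangle-\frac12\int\|f\|^2\,\dd\lambda .
\]

\paragraph{The Hellinger bound.}
Summation by parts, as in \citet{benton2024}, and Lemma~\ref{lem:radius} give
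\begin{equation}\label{eq:energy}
\sum_th_t\int_{\lambda_t}^{\lambda_{t-1}}\E\|\Sigma\|_{\mathrm F}^2\,\dd\lambda
\le2\gamma\sum_t\lambda_t\big(\E\Tr\Sigma_t-\E\Tr\Sigma_{t-1}\big)\le2\gamma K^2(1+2\gamma T)\lesssim\Gamma_k .
\end{equation}
By It\^o's isometry, the left side bounds $\E\int\|D\|^2$. Moreover,
$\gamma\sum_t\E\|e_t\|^2\lesssim R^{2-q}\eps^q\log T$. Hence
\begin{equation}\label{eq:kl}
\mathsf{KL}(P\,\|\,Q)=\frac12\,\E\int\|f\|^2\,\dd\lambda\lesssim\Gamma_k+R^{2-q}\eps^q\log T,
\end{equation}
which proves the first claim.

\paragraph{A first-order comparison.}
Fix a Borel set $A$. Let $u(\lambda,y)=P(U_F\in A\,|\,U(\lambda)=y)$ and $a(\lambda)=\nabla u(\lambda,U(\lambda))$.
Then $\ind_A(U_F)=u(\lambda_{t_0},U_{t_0})+\int\langle a,\dd W\rangle$, and in particular
$\E\int\|a\|^2\le1$. The inequality $1-x\le-\log x$ and It\^o's isometry give
\begin{equation}\label{eq:first-order}
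P_F(A)-Q_F(A)\le-\E\Big[\ind_A(U_F)\log\frac{\dd Q}{\dd P}\Big]
\le-\E\int\langle a,f\rangle\,\dd\lambda+\mathsf{KL}(P\,\|\,Q).
\end{equation}

Given $U(\lambda)=y$, the density of $U_F$ at $z$ is proportional to
$N_{\lambda_F}(z)\exp(-\|z-y\|^2/(2(\lambda_F-\lambda)))$. This is an exponential family in $y$. Let $\zeta$ be its
sufficient statistic $U_F/(\lambda_F-\lambda)$, centered. Then $\zeta$ has conditional covariance
$\Sigma+I_d/(\lambda_F-\lambda)$, and $\nabla u=\mathsf{Cov}(\ind_A,\zeta)$ and
$\nabla^2u=\mathsf{Cov}(\ind_A,\zeta\zeta^\top)$. Consequently,
\begin{equation}\label{eq:derivatives}
\|a\|^2\le\Tr\Sigma+\frac1{\lambda_F-\lambda},\qquad
|\Tr(\Sigma\nabla^2u)|\le\E[\zeta^\top\Sigma\zeta\,|\,U(\lambda)]=\|\Sigma\|_{\mathrm F}^2+\frac{\Tr\Sigma}{\lambda_F-\lambda}.
\end{equation}

\paragraph{The discretization term.}
Differentiating the equation $\partial_\lambda u+\langle m,\nabla u\rangle+\frac12\Tr\nabla^2u=0$ gives
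$\dd a=-\Sigma a\,\dd\lambda+\nabla^2u\,\dd W$. Apply It\^o's formula to $\langle a,D\rangle$ on each step. The
martingale terms have mean zero, because $a$, $\nabla^2u$, $\Sigma$ and $D$ have locally bounded moments of all
orders before time $\lambda_F$. Using \eqref{eq:derivatives} and
$|\langle\Sigma a,D\rangle|\le\|\Sigma\|_{\mathrm F}^2+\|a\|^2\|D\|^2$, we get
\[
\Big|\E\int\langle a,D\rangle\,\dd\lambda\Big|\le\sum_t\int_{\lambda_t}^{\lambda_{t-1}}(\lambda_{t-1}-\lambda)\,
\E\Big[2\|\Sigma\|_{\mathrm F}^2+\frac{\Tr\Sigma}{\lambda_F-\lambda}+\|a\|^2\|D\|^2\Big]\dd\lambda .
\]
Each of the three terms is $O(\Gamma_k)$.
\begin{itemize}
\item The first is bounded by \eqref{eq:energy}.
\item For the second, $(\lambda_{t-1}-\lambda)/(\lambda_F-\lambda)\le1/(t-F)$, and the integral of $\E\Tr\Sigma$ over
one step is at most $\gamma K^2$. The sum is $O(\gamma K^2\log T)$.
\item For the third, the event $\lambda_t\|D\|^2\le K^2$ contributes at most
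$2\gamma K^2\,\E\int\|a\|^2\le2\gamma K^2$. On its complement, use
$(\lambda_{t-1}-\lambda)\|a\|^2\le1+\lambda\Tr\Sigma$. By Cauchy--Schwarz and Lemma~\ref{lem:radius}, the
complement contributes $O(\gamma TK^4T^{-10})=O(T^{-7})$.
\end{itemize}

\paragraph{The estimation term.}
On step $t$, put $\varrho(\lambda)=(\lambda_F-\lambda)^{-1/2}\ind\{t\le F+n\}$ and
$\beta(\lambda)=\sqrt\lambda\,(\|a\|-\varrho)_+$. If $t>F+n$, then $\lambda_F-\lambda\ge\lambda/2$. So
\eqref{eq:derivatives} gives $\beta\le(\lambda\Tr\Sigma)^{1/2}+2$ on every step. We also have
$\E\int\beta^2\,\dd\lambda/\lambda\le1$ and
\[
\frac{\|a\|\,\|e_t\|}{\sqrt{\lambda_t}}\le\frac{2\min\{\beta,3K\}\,\|e_t\|}{\lambda}
+\frac{2(\beta-3K)_+\,\|e_t\|}{\lambda}+\frac{\varrho\,\|e_t\|}{\sqrt{\lambda_t}} .
\]
We integrate these three terms.
\begin{itemize}
\item Under the measure $\dd P\,\dd\lambda/\lambda$, the function $\min\{\beta,3K\}$ has $L^2$ norm at most $1$
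and $L^\infty$ norm at most $3K$. Its $L^{q/(q-1)}$ norm is thus at most $(3K)^{2/q-1}$. By H\"older's
inequality, the first term contributes $O(K^{2/q-1}\eps(\log T)^{1/q})$.
\item By $2xy\le x^2+y^2$ and Lemma~\ref{lem:radius}, the second contributes at most
$\gamma TK^2T^{-20}+\gamma\sum_t\E\|e_t\|^2$. This is within the bound \eqref{eq:kl}.
\item On step $t=F+j$, the integral of $\varrho/\sqrt{\lambda_t}$ is at most
$2(e^\gamma-1)/\sqrt{e^{j\gamma}-1}\le4\sqrt{\gamma/j}$. So the third contributes $O(\chi_F)$, where
$\chi_F=\sum_{j=1}^n\sqrt{\gamma/j}\,b_{F+j}$.
\end{itemize}
Finally, since $n\gamma\in[1/2,1]$,
\[
\frac1n\sum_{F=1}^n\chi_F\lesssim\gamma\sum_{t\le2n}b_t\lesssim\Big(\gamma\sum_tb_t^q\Big)^{1/q}\lesssim\eps\,(\log T)^{1/q}.
\]
Substituting these bounds into \eqref{eq:first-order} and taking the supremum over $A$ proves the second
claim. \qed

\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

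Put $V=\sqrt h\max\{\|\nabla\log p\|,\|\nabla\log p'\|\}$. Since $\nabla\log p=m-y/h$, we have
$\sqrt h\|m'-m\|\le2V$. The function $w$ is locally Lipschitz, and $\sqrt h\|\nabla w\|\le wV$ almost
everywhere. Under its own prior, each of $\sqrt h\nabla\log p$ and $\sqrt h\nabla\log p'$ equals
$-\E[G\,|\,U(h)]$. Hence $V$ has $L^r(w)$ norm at most $2\sqrt{d+r}$.

Since $\Tr(\Sigma'-\Sigma)=\mathsf{div}(m'-m)$, integration by parts gives
\[
h\,\Big|\int w\,\Tr(\Sigma'-\Sigma)\Big|\le\int wV\sqrt h\,\|m'-m\|
\le z\int w\sqrt h\,\|m'-m\|+2\int wV^2\ind\{V>z\}
\]
for every $z>0$. There is no boundary term, because $w\|m'-m\|$, $\|\nabla w\|\|m'-m\|$ and
$w\,\Tr(\Sigma+\Sigma')$ are integrable. Take $r=d+\lceil20\log T\rceil$ and
$z=2e\sqrt{d+r}\lesssim\sqrt{d\log T}$. The last integral is then at most $z^2e^{-r}\lesssim T^{-10}$. \qed

\section{Proof of Proposition~\ref{prop:known}}\label{app:known}

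\paragraph{Part (a).}
The sampler $\mathcal A_k$ draws $F$ uniformly from $\{1,\ldots,n\}$ and runs \eqref{eq:chain} with the
following drift. At step $t$, let $i$ be the smallest anchor with $i\ge t$. The drift is the projection
$\widetilde m_t$ of $\widehat m_t(U_t)$ onto the ball of radius $4K/\sqrt{\lambda_t}$ around
$\widehat m_i(U_i)$. At the end, the sampler rescales $U_F$ and runs the forward process from $F$ to $n$.

Let $\eps=\eps_q(s;\mu)$, $\widehat e_t=\sqrt{\lambda_t}(\widehat m_t-m_t)$ and
$b_t^q=\E_P\|\widehat e_t\|^q$. By \eqref{eq:tweedie}, $T^{-1}\sum_tb_t^q\le\eps^q$. Call step $t$ \emph{safe}
if its ball contains $m_t$, and set $e_t=\sqrt{\lambda_t}(\widetilde m_t-m_t)\ind\{t\text{ is safe}\}$. Then
$\|e_t\|\le\min\{\|\widehat e_t\|,8K\}$, so Lemma~\ref{lem:ddpm} applies with $R=8K$.

The resulting chain $Q$ agrees with the sampler until the first unsafe step. Their TV distance is
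therefore at most $Q(B)\le2P(B)+2\Hel^2(P,Q)$, where $B$ is the event that some step is unsafe. An unsafe
step has $\sqrt{\lambda_i}\|m_t-m_i\|>K$ or $\|\widehat e_i\|>K$. By Lemma~\ref{lem:radius} and Markov's
inequality, $P(B)\le T^{-19}+\sum_{\text{anchors }i}b_i^q$. The sum has average $O(\eps^q\log T)$ over $F$.
The total error is thus $O(\Gamma_k+x+x^q)$, where $x=K^{2/q-1}\eps(\log T)^{1/q}$. We may assume $x\le1$,
and the claim follows.

\paragraph{Part (b).}
It suffices to work in $\R^k$. Let $\rho$ be uniform on $\{\pm1\}^k$, let $J=\lfloor k/16\rfloor$, and let $\nu$
be the codebook \eqref{eq:codebook}. For $\theta\le1/4$, put
\[
\mu=\tfrac12\rho+\tfrac12\nu,\qquad \mu'=(\tfrac12+\theta)\rho+(\tfrac12-\theta)\nu .
\]
Let $y$ have the law of $U(\lambda)$ under $\rho$. Apply Lemma~\ref{lem:codebook}, with its parameter
$\theta$ set to $1$, to $\ell(x)=\prod_i(1+x_i\tanh y_i)$ and $\xi(x)=x-\tanh y$.

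The measure $\ell\rho$ is the posterior under $\rho$. Under it, $\xi$ is centered with covariance
$\mathrm{diag}(\mathrm{sech}^2y_i)\preceq I$, and $\log\ell$ has variance $\sum_iy_i^2\,\mathrm{sech}^2y_i$. Since
$g$ is $O(1/J)$-Lipschitz in $\log\ell$, Cauchy--Schwarz gives
$\|M\|^2\lesssim J^{-2}\sum_iy_i^2\,\mathrm{sech}^2y_i$. Each $y_i$ has density $e^{-\lambda/2}\cosh y_i$ relative to
$\mathcal N(0,\lambda)$, so $\E[(1+y_i^2)\,\mathrm{sech}^2y_i]\le2e^{-\lambda/2}$. Hence
\[
\E\frac{\|S\|}{1+Z}\lesssim\frac{e^{-\lambda/4}\log k}{\sqrt k},\qquad\text{while always}\qquad
\frac{\|S\|}{1+Z}\le2\sqrt k .
\]
Under $(1-\pi)\rho+\pi\nu$, the posterior mean is $\tanh y+\pi S/(1-\pi+\pi Z)$. So the posterior means of
$\mu$ and $\mu'$ differ by at most $8\theta\|S\|/(1+Z)^2$. The likelihood ratio of $U(\lambda)$ under $\mu$
against $\rho$ is $(1+Z)/2$. Together with \eqref{eq:tweedie}, these bounds give
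\[
\E\big[\eps_q(s^{\mu'};\mu)^q\big]\lesssim\theta^qk^{q/2-1}\log k .
\]
For $\theta=\min\{1/4,c_3\phi(k,\eps)/\log k\}$ with a small constant $c_3$, some codebook therefore has error
at most $\eps$.

It remains to separate the two laws. At $\lambda=1$, the best linear estimator of $x_1$ has mean squared
error $1/2$, so $\E\tanh^2y_1\ge1/2$. By the symmetry of $y_1$, every word has
$\E_y\sqrt\ell\le(1-\frac18\E\tanh^2y_1)^k\le e^{-J}$. As in \eqref{eq:overlap}, the laws of $U(1)$ under $\rho$
and $\nu$ are then at TV distance at least $1/2$. This distance is nondecreasing in $\lambda$, so
$\TV(p_n^\mu,p_n^{\mu'})\ge\theta/2$. \qed

\end{document}
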